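# Soft Decentralized Expected SARSA: Almost Sure Convergence with a Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Martucci, Meylahn, Arslan and Yüksel proved that, in weakly acyclic stochastic games, Soft Decentralized Expected SARSA (SDES) eventually plays an $\epsilon$-greedy Nash equilibrium with probability at least $1-\eta$. Their batch size $K$ must exceed a threshold that depends on $\eta$ and on the policy learning rate $\alpha$. We show that one threshold serves all $\eta$ and $\alpha$. Above it, the long-run probability of being out of equilibrium is at most $e^{-cK/\alpha}$. With a learning rate of order $1/\log\ell$ in batch $\ell$, the policies converge almost surely, although the batch size never grows. These results allow unsynchronized batches and hold in a strictly larger class of games. A three-player example shows that the error exponent, the exponent of the convergence time, and both ends of the admissible range of schedules are optimal up to constant factors.

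## 1 Introduction

Convergence proofs in decentralized multiagent reinforcement learning often hold policies fixed over long batches, so that each player faces a stationary problem. Any batch can still produce a misleading estimate, and a player who acts on it may break an equilibrium. The usual remedy is to lengthen the batches as the required confidence increases.

Soft Decentralized Expected SARSA (SDES), introduced by Martucci et al. (2026), offers a second remedy. At the end of a batch, a player who is not held back by inertia performs the update
$$q_{\rm act}\leftarrow(1-\alpha)q_{\rm act}+\alpha q_{\rm val},$$
so that a single estimate $q_{\rm val}$ has limited influence on the table $q_{\rm act}$ that governs play.

The existing analysis does not benefit from this averaging. Theorem 13 of Martucci et al. concerns weakly acyclic games, with a non-degeneracy assumption made in its proof. For each $\alpha$ and $\eta$ it gives $\widetilde K$ and $\widetilde\ell$ such that, if $K\ge\widetilde K$, every batch after the $\widetilde\ell$-th is at equilibrium with probability at least $1-\eta$. The proof requires all batches in a long block to be accurate, so the resulting $\widetilde K$ diverges as $\eta\to0$ and also as $\alpha\to0$. The authors list the absence of an almost sure guarantee at fixed batch size among their limitations.

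In this paper, we compare two exponential time scales. Inertia brings the players to an equilibrium within $e^{O(1/\alpha)}$ batches, uniformly in large $K$. Leaving it requires of order $1/\alpha$ inaccurate batches in close succession, which takes $e^{\Omega(K/\alpha)}$ batches. Since $1/\alpha$ appears in both exponents, the second scale dominates once $K$ exceeds a constant. Decreasing $\alpha$ logarithmically then makes arrival certain and eventually rules out departure.

### 1.1 Related Work

**Decentralized Learning in Weakly Acyclic Games.** SDES descends from Decentralized Q-learning (DQ) of Arslan and Yüksel (2017), whose Theorem 1 obtains almost sure convergence from growing batches. Gao et al. (2021) give finite-sample bounds for DQ. Yongacoglu et al. (2025) remove synchronization, using inertia and constant within-batch step sizes, and prove a high-probability guarantee. In these results the batch length depends on the confidence level. Larger classes of games have been reached by changing the revision rule to better replies (Arslan and Yüksel, 2017) or satisficing (Yongacoglu et al., 2024). We keep the revision rule of SDES, and do not claim that our class contains theirs.

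**Fading Memory.** Exponentially weighted averages are combined with inertia by Young (2004) and Marden et al. (2009), in models without estimation noise. Our arrival argument adapts the device, used there and by Martucci et al., of letting inertia hold players still for a long stretch. Replies to mixtures of past play also appear in Hurkens (1995).

**Annealing.** Logarithmic schedules that separate two exponential time scales come from simulated annealing (Hajek, 1988) and its counterpart in stochastic approximation (Kushner, 1987). Germano and Lugosi (2007) anneal regret testing to obtain almost sure convergence, using test periods of growing length.

### 1.2 Contributions

1. Theorem 4(i) gives a finite-time bound for SDES above a batch size threshold that is independent of the tolerance and the learning rate.
2. Theorem 4(ii) gives almost sure convergence with bounded batches.
3. Both results cover unsynchronized players and *softly acyclic* games (Definition 3). This class strictly contains the non-degenerate weakly acyclic games.
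4. Theorem 6 gives matching lower bounds. It also shows that the threshold must depend on the game and that inertia cannot be dropped.

## 2 Setting

We fix the definitions in Section 2.1, give two example games in Section 2.2, and state the algorithm in Section 2.3.

### 2.1 Notation and Definitions

A stochastic game has $N$ players, a finite state set $\mathcal S$, finite action sets $\mathcal A_i$ with $|\mathcal A_i|\ge2$, a transition kernel, rewards $|r_i|\le R_{\max}$, and a discount factor $\gamma\in[0,1)$. Put $V=R_{\max}/(1-\gamma)$ and $D=2V$. A *table* of player $i$ is an element of $[-V,V]^{\mathcal S\times\mathcal A_i}$, and $\|\cdot\|$ is the supremum norm. We make the same reachability assumption as Martucci et al.

**Assumption 1.** For any states $s,s'$, some finite sequence of action profiles leads from $s$ to $s'$ with positive probability.

Fix $\epsilon\in(0,1)$. The $\epsilon$-greedy policy with base policy $g_i:\mathcal S\to\mathcal A_i$ plays $g_i(s)$ with probability $1-\epsilon$ and a uniformly drawn action otherwise. It is *greedy for* a table $q$ if $g_i(s)$ maximizes $q(s,\cdot)$ in every state. The finite set of profiles of $\epsilon$-greedy policies is $\Pi^\epsilon$. The map
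$$Mq(s)=(1-\epsilon)\max_a q(s,a)+\frac{\epsilon}{|\mathcal A_i|}\sum_a q(s,a)$$
is non-expansive. Hence, for each $\pi_{-i}$, a unique table $q_i^{\pi_{-i}}$, called the *target*, solves
$$q(s,a_i)=\mathbb E_{\pi_{-i}}\big[r_i(s,\boldsymbol a)+\gamma Mq(s')\mid s,a_i\big].$$
The best responses to $\pi_{-i}$ among $\epsilon$-greedy policies are those that are greedy for the target (Singh et al., 2000; Martucci et al., 2026, Section 2.1). A profile of mutual best responses is an *$\epsilon$-greedy Nash equilibrium* ($\epsilon$-NE), and $\Pi^\epsilon_{\rm eq}$ is the set of these. A game is *weakly acyclic* if unilateral best responses can lead from every profile to an $\epsilon$-NE.

**Definition 2 (Margins).** The *margin* of a table is the minimum over states of its largest entry minus its second largest entry. An $\epsilon$-NE $\pi$ is *strict* if every $q_i^{\pi_{-i}}$ has positive margin. A game is *non-degenerate* if all its targets have positive margin.

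This is implied by the non-degeneracy assumption of Martucci et al. We will repeatedly use that a perturbation smaller than half the margin does not change the greedy policy.

**Definition 3 (Softly Acyclic Games).** A *configuration* $(q,\pi)$ consists of a table $q_i$ for each player and a profile $\pi\in\Pi^\epsilon$ with $\pi_i$ greedy for $q_i$. A *soft reply* by player $i$ with weight $\theta\in(0,1]$ replaces $q_i$ by
$$(1-\theta)q_i+\theta q_i^{\pi_{-i}},$$
which is required to have positive margin, and replaces $\pi_i$ by the policy greedy for the new table. A game is *softly acyclic* if, from every configuration, finitely many soft replies can lead to a configuration whose profile is a strict $\epsilon$-NE.

Taking all weights equal to one shows that non-degenerate weakly acyclic games are softly acyclic.

### 2.2 Illustrative Environments

Both examples have one state and $\gamma=0$.

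**A softly acyclic game that is not weakly acyclic.** Two players have actions $\{1,2,3\}$. Their targets are the columns of
$$Q_1=\begin{pmatrix}3&0&0\\0&3&1\\2&2&2\end{pmatrix},\qquad Q_2=\begin{pmatrix}0&3&0\\3&0&1\\2&2&2\end{pmatrix},$$
indexed by the opponent's base action. These arise from the reward matrices $Q_i\big((1-\epsilon)I+\frac\epsilon3\mathbf 1\mathbf 1^\top\big)^{-1}$.

The only $\epsilon$-NE is $(3,3)$, and it is strict. Best responses, even simultaneous ones, never leave $\{1,2\}^2$, so the game is not weakly acyclic.

If player 2 has base action 3, one reply by player 1 reaches $(3,3)$. Otherwise, let players 1 and 2 reply in turn with weight one, and then let player 1 reply with weight $1/2$. Player 1's table becomes $(3/2,3/2,2)$, and a reply of weight one by player 2 reaches $(3,3)$. Thus the game is softly acyclic.

**The games $\Gamma_\kappa$.** Let $0<\kappa\le1/4$. Three players choose $a_i\in\{-1,+1\}$. With $u_j=a_j/(1-\epsilon)$, the rewards are $r_i=a_if_i(u)/2$, where
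$$f_1=\frac{1+u_3}2+\frac{1-u_3}2u_2,\qquad f_2=\frac{1+u_3}2-\frac{1-u_3}2u_1,\qquad f_3=u_1-1+\kappa.$$
We use one bound $R_{\max}\ge1$ for all $\kappa$. Under the base profile $g$, the $u_j$ are independent with means $g_j$. Hence player $i$'s target value for $+1$ minus that for $-1$ is $f_i(g)$, which is never zero.

While $g_3=-1$, players 1 and 2 play matching pennies. Their best-response cycle passes through $g_1=+1$, where player 3 prefers $+1$. Once $g_3=+1$, the other two players prefer $+1$. Thus $\Gamma_\kappa$ is non-degenerate and weakly acyclic, with unique $\epsilon$-NE $(+1,+1,+1)$.

### 2.3 Algorithm

Fix an inertia $\lambda\in(0,1)$, integers $K,\rho\ge1$, and a non-increasing schedule $(\alpha_\ell)_{\ell\ge0}$ in $(0,1]$. Each player divides the stages $t=0,1,\dots$ into consecutive batches $\ell=0,1,\dots$ with deterministic lengths in $[K,\rho K]$. Player $i$ uses deterministic rates $\alpha_{i,\ell}\in[\alpha_\ell/\rho,\alpha_\ell]$. Batch boundaries may differ between players.

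**Algorithm 1 (SDES, batch $\ell$ of player $i$).**

1. Set $q_{\rm val}\leftarrow q_{\rm act}$ and reset the visit counters $\nu(s,a)$ to zero. Draw an independent coin $\xi_{i,\ell}\in\{0,1\}$ with $\mathbb P[\xi_{i,\ell}=0]=\lambda$.
2. Throughout the batch, follow the $\epsilon$-greedy policy that is greedy for $q_{\rm act}$, with a fixed tie-breaking rule. After each observation $(s,a,r,s')$, increase $\nu(s,a)$ by one and set
$$q_{\rm val}(s,a)\leftarrow q_{\rm val}(s,a)+\frac{r+\gamma Mq_{\rm val}(s')-q_{\rm val}(s,a)}{\nu(s,a)+1}.$$
3. At the end of the batch, if $\xi_{i,\ell}=1$, set $q_{\rm act}\leftarrow(1-\alpha_{i,\ell})q_{\rm act}+\alpha_{i,\ell}q_{\rm val}$.

All entries stay in $[-V,V]$. Drawing the coin at the start of the batch does not change the law of the process. With $\rho=1$ and a constant schedule, this is the algorithm of Martucci et al., with the counter reset required in their Theorem 13.

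We write $\pi(t)$ for the profile used at stage $t$, and define the *cooling constant*
$$A=\limsup_{\ell\to\infty}\alpha_\ell\log\ell\in[0,\infty].$$

## 3 Results

There are two main results.

- **Convergence (Theorem 4):** one batch size threshold gives exponentially small error for constant schedules, and almost sure convergence for a range of cooling constants.
- **Sharpness (Theorem 6):** the bounds and the range are optimal up to constants, already for synchronized play in weakly acyclic games.

### 3.1 Convergence

**Theorem 4 (Convergence of Algorithm 1).** *Consider a softly acyclic game satisfying Assumption 1. There are positive constants $K_0,c,C$ and $\alpha_*\le1$, depending only on the game and on $\epsilon,\lambda,\rho$, such that the following holds for every $K\ge K_0$, every initial state, and all initial tables.*

*(i) If $\alpha_\ell\equiv\alpha\le\alpha_*$, then for all integers $\ell\ge0$ and $t\ge\ell K$,*
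$$\mathbb P[\pi(t)\notin\Pi^\epsilon_{\rm eq}]\le e^{-cK/\alpha}+2\exp\big(-\ell e^{-C/\alpha}\big).\tag{1}$$
*If the game is non-degenerate and weakly acyclic, one can take $\alpha_*=1$.*

*(ii) If $C<A<cK$, then almost surely there are a finite time $\tau$ and a strict $\epsilon$-NE $\pi^*$ such that $\pi(t)=\pi^*$ for all $t\ge\tau$. This applies to the schedule*
$$\alpha_\ell=\min\Big\{1,\frac{\sqrt K}{\log(\ell+2)}\Big\}.\tag{2}$$
*For this schedule, the least such $\tau$ satisfies $\mathbb P[\tau>\ell K]\le\ell^{-c\sqrt K}$ for all large $\ell$, and $\mathbb E\tau<\infty$.*

Schedule (2) uses no information about the game. The only tuning requirement is therefore that $K$ be large enough.

*Proof sketch.* The complete proof is in Appendix A.1.

*Within each batch.* Against fixed opponents, the valuation table misses its target by more than a given tolerance with probability $e^{-\Omega(K)}$.

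*Across batches.* Over $O(1/\alpha)$ batches, the coins realize a prescribed sequence of soft replies with probability at least $e^{-O(1/\alpha)}$. For this step, each batch need only be accurate with probability $1/2$. Once the tables are near the targets of a strict equilibrium, their error is controlled by a weighted frequency of inaccurate batches. A supermartingale bound shows that this frequency becomes large enough to change a policy with probability $e^{-\Omega(K/\alpha)}$ per batch. For $C<A<cK$, these departure probabilities are summable, while arrival remains certain.

**Remark 5 (Other step sizes).** The step size $1/(\nu+1)$ enters the proof of Theorem 4 only through Lemma 7. For any Robbins–Monro sequence in $(0,1)$, the concentration result of Martucci et al. (Lemma 18 and its proof) bounds the same probability by some positive $\beta_K\to0$, uniformly over initial conditions and profiles. Our proof then gives Theorem 4 with $\log(1/\beta_K)$ replacing $K$ in the expressions $cK$ and $\sqrt K$. Making each term of (1) at most $\eta/2$ recovers their Theorem 13.

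Some restriction on $\alpha$ is needed outside weakly acyclic games. Take the first game of Section 2.2 with $\rho=\alpha=1$ and a start in $\{1,2\}^2$. Play stays there as long as all estimates are within $1/4$ of their targets. For any fixed horizon, this has probability tending to one as $K\to\infty$, so (1) fails.

### 3.2 Sharpness

In this section $\rho=1$, and $\pi_\ell$ is the profile in batch $\ell$. The initial table entries are independent and uniform on $[-V,V]$.

**Theorem 6 (Lower Bounds).** *There are positive constants $K',c',C',p_0$, depending only on $\epsilon$, $\lambda$ and $R_{\max}$, such that (i) and (ii) hold in $\Gamma_\kappa$ for all $\kappa\in(0,1/4]$ and $K\ge K'$.*

*(i) For a constant schedule $\alpha$,*
$$\mathbb P[\pi_\ell\notin\Pi^\epsilon_{\rm eq}]\ge e^{-C'K/\alpha}\qquad\text{if }\ell\ge C'/\alpha,\tag{3}$$
$$\mathbb P[\pi_\ell\notin\Pi^\epsilon_{\rm eq}]\ge p_0\big(1-6\ell e^{-c'/\alpha}\big)\qquad\text{if }\alpha\le1/25.\tag{4}$$

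*(ii) If $A<c'$, then with positive probability the equilibrium is never played. If $A>C'\kappa K$, then almost surely $\pi_\ell\notin\Pi^\epsilon_{\rm eq}$ infinitely often.*

*(iii) If instead $\lambda=0$ and the schedule is a constant $\alpha\le1/25$, then $\liminf_{K\to\infty}\mathbb P[\pi_\ell\notin\Pi^\epsilon_{\rm eq}]\ge p_0$ for every $\ell$.*

The proof is in Appendix A.2. Inequalities (3) and (4) match the two terms of (1), and part (ii) matches the two ends of the range $C<A<cK$.

When $\kappa<c'/(C'K)$, the two cases of part (ii) cover every value of $A$. Thus, for each $K\ge K'$, there is a weakly acyclic game in which no non-increasing schedule gives almost sure convergence to equilibrium. The dependence of $K_0$ on the game cannot be removed.

## 4 Discussion

*Batch size and learning rate.* In (1), long-run reliability depends on the ratio $K/\alpha$. Above the threshold, a smaller learning rate can therefore replace a longer batch. The cost is time: by (4), the wait for equilibrium can be exponential in $1/\alpha$.

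*Choice of schedule.* Constant rates, including hard updates, have $A=\infty$. Non-increasing square-summable rates have $A=0$. By Theorem 6(ii), neither standard choice gives almost sure convergence in all weakly acyclic games.

*Inertia.* Martucci et al. ask whether a small learning rate allows inertia to be removed in suitable classes of games. Theorem 6(iii) shows that the weakly acyclic games are not such a class. With $\lambda=0$, the conclusion of their Theorem 13 fails for all small $\alpha$. The question remains open for narrower classes.

*Limitations.* The upper and lower bounds agree only up to constants in the exponents. Our $K_0$ is conservative, particularly for $\gamma$ near one. Soft acyclicity is shown to be sufficient, and we do not claim that it is necessary. The results do not identify which equilibrium is selected.

## 5 Conclusion

The averaging built into SDES removes the need for batch sizes that grow with the confidence level. With bounded, possibly unsynchronized batches, a logarithmically decreasing learning rate gives almost sure convergence in all softly acyclic games. The admissible range of cooling constants is optimal up to constant factors.

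## Appendix A. Proofs

### A.1 Proof of Theorem 4

#### Part A: Within-batch learning

The first lemma uses the epoch argument familiar from Q-learning (Even-Dar and Mansour, 2003).

**Lemma 7 (Exponential accuracy).** *For every $\zeta>0$ there are $c_1,K_1>0$ with the following property. Let $K\ge K_1$, and let a fixed profile $\pi\in\Pi^\epsilon$ be played throughout a batch of player $i$ of length at least $K$. For every initial state and table, the final valuation table satisfies*
$$\mathbb P\big[\|q_{\rm val}-q_i^{\pi_{-i}}\|>\zeta\big]\le e^{-c_1K}.$$
*The constants depend on the rewards only through $R_{\max}$.*

*Proof.* Continue the recursion indefinitely under $\pi$. Write $q^*=q_i^{\pi_{-i}}$, let $e_t$ be the error after $t$ stages, and let $\nu_t(x)$ count the visits to the state–action pair $x$ in those stages. The step size $1/(\nu+1)$ and the non-expansiveness of $M$ give
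$$(\nu_t(x)+1)|e_t(x)|\le D+|S_t(x)|+\gamma\sum_{u<t:\,x_u=x}\|e_u\|,\tag{5}$$
where
$$S_t(x)=\sum_{u<t:\,x_u=x}\big(r_u+\gamma Mq^*(s_{u+1})-q^*(x)\big).$$
This is a martingale with increments bounded by $D$.

By Assumption 1 and exploration, there are $H$ and $p_1>0$ such that, given any past, each pair is visited in the next $H$ stages with probability at least $p_1$. Thus $\nu_t(x)$ stochastically dominates a binomial variable with parameters $\lfloor t/H\rfloor$ and $p_1$. Put $\mu=p_1/(4H)$ and $\sigma=(1-\gamma)\zeta/4$. For $t\ge H$, the Hoeffding and Azuma inequalities give
$$\mathbb P[\nu_t(x)<\mu t]\le e^{-p_1^2\lfloor t/H\rfloor/2},\qquad \mathbb P[|S_t(x)|>\sigma\mu t]\le2e^{-\sigma^2\mu^2t/(2D^2)}.$$
Sum over $x$ and over $t\ge t_0$, where $t_0\ge H$. For some constants $C_0,c_0>0$, outside an event of probability at most $C_0e^{-c_0t_0}$, we have $\nu_t(x)\ge\mu t$ and $|S_t(x)|\le\sigma\mu t$ for all $x$ and $t\ge t_0$.

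Assume these inequalities and let $G=\lceil2D/(\mu\sigma)\rceil$. Suppose $\|e_u\|\le d$ for all $u\ge t_1$, where $t_1\ge t_0$. For $t\ge Gt_1$, (5) yields
$$\|e_t\|\le\frac{D(1+t_1)}{\mu t}+\sigma+\gamma d\le2\sigma+\gamma d.$$
Start from $d=D$ and iterate $j$ times, where $\gamma^jD\le\zeta/2$. This gives $\|e_t\|\le\zeta$ for $t\ge G^jt_0$. Taking $t_0=\lfloor K/G^j\rfloor$ proves the lemma for large $K$. ∎

#### Part B: Across batches

The next inequality is used for both the upper and the lower bounds.

**Lemma 8 (Excursions of a weighted average).** *Let $b,\varphi>0$, and let $h_k\in[0,\alpha_k]$ be deterministic. Suppose that $Z_{k_0}\le b$ and*
$$Z_{k+1}=(1-h_k)Z_k+h_kW_k\qquad(k\ge k_0),$$
*where $W_k$ is $\mathcal G_{k+1}$-measurable and $\mathbb E[e^{\varphi(W_k-b)}\mid\mathcal G_k]\le1$ for a filtration $(\mathcal G_k)$. Then, for $n\le\infty$,*
$$\mathbb P[Z_j\ge2b\text{ for some }k_0\le j\le n\mid\mathcal G_{k_0}]\le\sum_{k_0\le k<n}e^{-\varphi b/\alpha_k}.$$

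*Proof.* Suppose $Z_j\ge2b$, and let $k<j$ be the last index with $Z_k\le b$. Then $Z_{k+1}-b\le h_k(W_k-b)$. For $k<u<j$ we have $Z_{u+1}-Z_u\le h_u(W_u-b)$. Hence
$$S_{k,j}:=\sum_{u=k}^{j-1}h_u(W_u-b)\ge b.$$
Now fix $k$. Since $h_u/\alpha_k\in[0,1]$ for $u\ge k$, Jensen's inequality shows that $\exp(\varphi S_{k,j}/\alpha_k)$, $j\ge k$, is a supermartingale starting at one. The maximal inequality gives $\mathbb P[\sup_jS_{k,j}\ge b\mid\mathcal G_k]\le e^{-\varphi b/\alpha_k}$. Sum over $k$. ∎

*Step B1: uniform paths.*

**Lemma 9.** *There are $L\ge1$ and $\delta\in(0,D]$ with the following properties. Every target at a strict $\epsilon$-NE has margin at least $\delta$. From every configuration, at most $L$ soft replies, each producing a table of margin at least $\delta$, lead to a strict $\epsilon$-NE with all tables equal to their targets. In a non-degenerate weakly acyclic game, all weights can be taken to be one.*

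*Proof.* Given $(q,\pi)$, take a sequence of replies from Definition 3 and append one reply of weight one for each player. Let $d>0$ be the smallest margin produced.

Apply the same players and weights to a configuration $(q',\pi)$ with $\max_i\|q_i'-q_i\|<d/4$. By induction, the two sequences have the same profiles and their tables remain within $d/4$ of each other. The new margins are therefore at least $d/2$, and the final configuration is the same.

The configurations form a compact set, with $\Pi^\epsilon$ carrying the discrete topology. Finitely many of these neighborhoods thus cover it, which gives $L$, $\delta$ and a measurable choice of the sequence. Decrease $\delta$ to cover the finitely many strict equilibria. For the last claim, start from best-response paths. ∎

Set $\zeta=\delta/(8L)$. Put $\alpha_*=1$ in the non-degenerate weakly acyclic case, where we use only weights equal to one, and $\alpha_*=\zeta/D$ otherwise. With $c_1,K_1$ from Lemma 7, let $c_2=c_1\delta/(8D)$. From now on assume $K\ge K_1$ and $c_2K\ge\log2$. In particular, $e^{-c_1K}\le1/2$.

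A batch is *active* if its coin is one and *idle* otherwise. A batch played under a fixed profile is *accurate* if its final valuation error is at most $\zeta$. The coins are independent of the randomness driving actions and transitions, so Lemma 7 remains available after conditioning on them.

A batch occupying the stages $[t,t')$ makes its update at time $t'$. It *straddles* $T$ if $t<T<t'$. Let $\mathcal F_T$ contain the history up to the state and acting tables at time $T$, including the coins of batches that started before $T$. The process is *settled at $\pi^*$ at time $T$* if $\pi^*$ is a strict $\epsilon$-NE, no active batch straddles $T$, and
$$\|q_{{\rm act},i}-q_i^{\pi^*_{-i}}\|\le\delta/4\quad\text{for all }i.$$
This event belongs to $\mathcal F_T$ and implies $\pi(T)=\pi^*$.

*Step B2: reaching an equilibrium.*

**Lemma 10.** *There is $C_2\ge1$, independent of $K$, such that for each $\underline\alpha\in(0,1]$ some positive integer $n\le C_2/\underline\alpha$ has the following property. For any $T$, if all batches starting in $[T,T+nK)$ have rates in $[\underline\alpha/\rho,\alpha_*]$, then*
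$$\mathbb P[\text{settled at time }T+nK\mid\mathcal F_T]\ge e^{-C_2/\underline\alpha}.$$

*Proof.* Put
$$m=\lceil(\rho/\underline\alpha)\log(D/\zeta)\rceil,\qquad n=\rho\big(1+L(m+1)\big).$$
Divide the interval into an initial part of length $\rho K$ and $L$ slots of length $(m+1)\rho K$. Each slot contains at least $m$ complete batches of every player. We prescribe the coins of all batches that start in the interval.

Those starting in the initial part are idle. Consequently, no active batch straddles $T+\rho K$. Apply Lemma 9 to the configuration at that time, and assign its replies to successive slots.

Consider a slot assigned to player $i$ and weight $\theta$. Let $h_1,\dots,h_m$ be the rates of the first $m$ complete batches of $i$ in the slot, and put $\theta_k=1-\prod_{u\le k}(1-h_u)$. Then $\theta_0=0$, $\theta_m\ge1-\zeta/D$, and the increments are at most $\alpha_*$. Hence some $k\le m$ satisfies $|\theta_k-\theta|\le\zeta/D$. For $\theta=1$, the choice $k=m$ works whatever the value of $\alpha_*$. Make these first $k$ batches active. Every batch not activated in this way is idle.

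At most $Nn$ coins have been prescribed. Under the prescription, the active batches are disjoint in time, and no policy changes during any of them. Each is therefore accurate with conditional probability at least $1/2$. The probability that the prescription is followed and all these batches are accurate is at least
$$\big(\tfrac12\min\{\lambda,1-\lambda\}\big)^{Nn}.\tag{6}$$

On this event, we claim that after $j$ assigned slots the acting tables are within $2j\zeta$ of the tables after $j$ soft replies, and that the profiles agree. This holds for $j=0$. If it holds before a slot, then the active player faces the correct target, and its table $q$ becomes
$$(1-\theta_k)q+\theta_kq_i^{\pi_{-i}}+e,\qquad\|e\|\le\zeta.$$
Its distance from the ideal table grows by at most $\zeta+D|\theta_k-\theta|\le2\zeta$. Since $2L\zeta=\delta/4$ and the ideal table has margin at least $\delta$, the greedy policies agree. The other players' tables and policies are unchanged. This proves the claim.

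The process is thus settled at time $T+nK$. Finally, $n$ is at most a constant times $1/\underline\alpha$, so (6) gives the lemma. ∎

*Step B3: remaining at an equilibrium.*

**Lemma 11.** *Let $T\le T'\le\infty$, and let $I_i$ be the set of indices of player $i$'s batches that start and end in $[T,T']$. On the event that the process is settled at $\pi^*$ at time $T$,*
$$\mathbb P[\pi(t)\ne\pi^*\text{ for some }t\in[T,T']\mid\mathcal F_T]\le\sum_i\sum_{k\in I_i}e^{-c_2K/\alpha_k}.$$

*Proof.* Consider an auxiliary process in which all players follow $\pi^*$ from time $T$ onward, while updating their tables as usual. Drive it with the same randomness as the true process. The tables of the two processes agree up to and including the first time that one of them prescribes a different policy. It suffices to bound the probability that this happens by $T'$ in the auxiliary process.

Condition on all coins and fix $i$. A batch straddling $T$ is idle and has no effect on the acting table. For $k\in I_i$, let $W_k$ indicate that batch $k$ is inaccurate, and put $h_k=\alpha_{i,k}\xi_{i,k}$. Define $Z_k$ by the recursion of Lemma 8, starting from zero. Since $\zeta\le\delta/4$, induction shows that, at the corresponding batch boundaries,
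$$\|q_{{\rm act},i}-q_i^{\pi^*_{-i}}\|\le\delta/4+DZ_k.$$
With $b=\delta/(8D)$, the policy therefore cannot change while $Z_k<2b$.

Let $\varphi=c_1K$. By Lemma 7, conditionally on the coins and the history at the start of batch $k$,
$$\mathbb E\,e^{\varphi(W_k-b)}\le e^{-\varphi b}(1+e^{\varphi}e^{-c_1K})=2e^{-c_2K}\le1.$$
Apply Lemma 8 and sum over the players. ∎

*Step B4: combining the two time scales.* Put $c=c_2/8$ and $C=2C_2$. Choose $K_0$ so that every $K\ge K_0$ meets the earlier requirements and satisfies
$$cK\ge\max\{C_2,\log(2N)\},\qquad C<\sqrt K<cK.$$
None of these conditions involves the schedule.

*Proof of part (i).* Take $n$ from Lemma 10 with $\underline\alpha=\alpha$. Write $x=cK/\alpha$ and $p=e^{-C_2/\alpha}$. Then $n\le1/p\le e^x$ and $2N\le e^x$. Let
$$J=\min\{\lfloor\ell/n\rfloor,\lceil e^{2x}\rceil\},$$
and consider the $J$ consecutive blocks of length $nK$ that end at time $t$.

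By Lemma 10, the probability that no block ends settled is at most $e^{-Jp}$. Otherwise, apply Lemma 11 at the first settled endpoint. The probability of a subsequent departure by time $t$ is at most $NJne^{-8x}\le e^{-4x}$.

If $J=\lceil e^{2x}\rceil$, then $e^{-Jp}\le\exp(-e^x)\le e^{-2x}$. If $J=\lfloor\ell/n\rfloor$, then, using $p\le1/e$,
$$e^{-Jp}\le e^pe^{-\ell p/n}\le2e^{-\ell p^2}.$$
Since $e^{-4x}+e^{-2x}\le e^{-x}$ and $p^2=e^{-C/\alpha}$, inequality (1) follows.

*Proof of part (ii).* Since $A<cK$, we have $\alpha_k\to0$, and $e^{-c_2K/\alpha_k}\le k^{-8}$ for large $k$. Since $A>C$, infinitely many $\ell$ satisfy $\alpha_\ell\log\ell\ge C$. Fix a large such $\ell$.

A batch starting in $[\ell K/2,\ell K]$ has index between $\ell/(2\rho)$ and $\ell$. Its rate therefore lies in $[\alpha_\ell/\rho,\alpha_*]$. Lemma 10 with $\underline\alpha=\alpha_\ell$ gives $n\le\frac12\log\ell$ and a success probability of at least $\ell^{-1/2}$ per block. For large $\ell$, the interval contains at least $\lfloor\ell/\log\ell\rfloor$ blocks.

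Let $\tau\le\infty$ be the first time from which play is constant and equal to a strict $\epsilon$-NE. Applying Lemma 11 with $T'=\infty$ at the first settled endpoint gives
$$\mathbb P[\tau>\ell K]\le\exp\big(-\ell^{-1/2}\lfloor\ell/\log\ell\rfloor\big)+N\sum_{k\ge\ell/(2\rho)}e^{-c_2K/\alpha_k}.\tag{7}$$
The right side tends to zero, so $\tau<\infty$ almost surely.

Schedule (2) has $A=\sqrt K\in(C,cK)$, and for it (7) holds for all large $\ell$. The right side is then $O(\ell^{1-8c\sqrt K})$. Since $c\sqrt K>1$, this gives the stated tail bound and $\mathbb E\tau<\infty$. ∎

### A.2 Proof of Theorem 6

Let $g(\ell)$ be the base profile in batch $\ell$, and let $\Delta_i(\ell)=q_{{\rm act},i}(+1)-q_{{\rm act},i}(-1)$ at its start. Part A shows that small rates trap the players in the matching pennies cycle. Part B shows that large rates allow departures from the equilibrium.

#### Part A: Slow arrival

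Put $b=1/25$ and $h_\ell=(1-\lambda)\alpha_\ell$. Suppose $\alpha_{\ell_0}\le b$, and define
$$Y(\ell_0)=(0,0,\kappa-1),\qquad Y_i(\ell+1)=(1-h_\ell)Y_i(\ell)+h_\ell f_i(g(\ell)).$$
Write $E_i(\ell)=\Delta_i(\ell)-Y_i(\ell)$.

**Lemma 12 (The trap).** *If $|E_i(\ell)|<2b$ for all $i$ and all $\ell_0\le\ell\le n$, then $g_3(\ell)=-1$ for all these $\ell$.*

*Proof.* Suppose that $n_1\le n$ is the first index from $\ell_0$ onward with $g_3(n_1)=+1$. Starting from $x_{\ell_0}=y_{\ell_0}=0$, define numbers in $[-1,1]$ by
$$x_{\ell+1}=(1-h_\ell)x_\ell+h_\ell g_1(\ell),\qquad y_{\ell+1}=(1-h_\ell)y_\ell+h_\ell g_2(\ell).$$
For $\ell\le n_1$ we have $Y(\ell)=(y_\ell,-x_\ell,x_\ell-1+\kappa)$. Since $\Delta_3(n_1)\ge0$, it follows that $x_{n_1}>3/4-2b$.

Let $j+1$ be the first index at which $x$ exceeds $3/4-2b$, and let $k\le j$ be the last index with $x_k\le2b$. Then $x_{k+1}\le3b$, so $k<j$. For $k<u\le j$ we have $x_u>2b$, hence $\Delta_2(u)<0$ and $g_2(u)=-1$. With $P=\prod_{k<u<j}(1-h_u)$, we obtain
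$$y_j\le-1+2P,\qquad 1-x_j\ge(1-3b)P.$$
Because $x$ increases at step $j$, we have $g_1(j)=+1$. Thus $\Delta_1(j)\ge0$ and $y_j>-2b$, which gives $P>1/2-b$. Consequently,
$$x_{j+1}\le x_j+b\le1-(1-3b)(\tfrac12-b)+b\le\tfrac12+\tfrac72b<\tfrac34-2b,$$
a contradiction. ∎

Let $v_i(\ell)$ be the difference between the two valuation entries at the end of batch $\ell$. The soft update gives
$$E_i(\ell+1)=(1-h_\ell)E_i(\ell)+h_\ell W_i(\ell),$$
where
$$W_i(\ell)=\frac{\xi_{i,\ell}}{1-\lambda}\big(v_i(\ell)-\Delta_i(\ell)\big)+\Delta_i(\ell)-f_i(g(\ell)).$$
We have $|W_i(\ell)|\le w_0:=4D/(1-\lambda)$. The coin is independent of $v_i(\ell)$ given $\mathcal F_{\ell K}$, so
$$\mathbb E[W_i(\ell)\mid\mathcal F_{\ell K}]=\mathbb E[v_i(\ell)\mid\mathcal F_{\ell K}]-f_i(g(\ell)).$$
By Lemma 7 with tolerance $b/8$, this has absolute value at most $b/2$ for $K\ge K'$, where $K'\ge2$ does not depend on $\kappa$. Hoeffding's lemma then gives
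$$\mathbb E\big[e^{\varphi(\pm W_i(\ell)-b)}\mid\mathcal F_{\ell K}\big]\le1\qquad\text{for }\varphi=b/w_0^2.$$

Set $c'=\varphi b$, and let $B$ be the event that $|E_i(\ell_0)|\le b$ for all $i$. Apply Lemma 8 to the six sequences $\pm E_i$, and then apply Lemma 12. This yields
$$\mathbb P[g_3(\ell)=-1\text{ for }\ell_0\le\ell\le n\mid B]\ge1-6\sum_{\ell_0\le\ell<n}e^{-c'/\alpha_\ell}.\tag{8}$$
The initial differences are independent and have triangular densities on $[-2V,2V]$, with $V\ge1$. They lie within $b$ of $(0,0,\kappa-1)$ with probability at least some $p_0>0$, uniformly in $\kappa$. Taking $\ell_0=0$ in (8) proves (4).

If $A<c'$, then $\alpha_\ell\to0$ and the series in (8) converges. Choose $\ell_0$ so that $\alpha_{\ell_0}\le b$ and the right side of (8) is positive for $n=\infty$. With probability at least $p_0\lambda^{3\ell_0}$, the initial differences are as above and all batches before $\ell_0$ are idle. On this event, $g_3=-1$ up to batch $\ell_0$ and $B$ holds. Since (8) holds conditionally on any history in $B$, the first claim of part (ii) follows.

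For part (iii), take $\lambda=0$ and $\ell_0=0$. Then $W_i(\ell)=v_i(\ell)-f_i(g(\ell))$. On $B$, we have $|E_i|\le b$ for as long as all valuation errors are at most $b/8$. By Lemma 7, this holds over any fixed number of batches with probability tending to one as $K\to\infty$. Lemma 12 proves part (iii).

#### Part B: Departures

For $a\in\{-1,+1\}$, put $z(a)=a\,q_{{\rm act},3}(a)$, so that $\Delta_3=z(+1)+z(-1)$. Suppose player 3 plays $a$ exactly $\nu$ times in batch $k$. Since $\gamma=0$, the update is
$$z(a)\leftarrow(1-w)z(a)+wR,\qquad w=\alpha_k\xi_{3,k}\frac{\nu}{\nu+1},\tag{9}$$
where $R$ is the average of $(u_1-1+\kappa)/2$ over those stages. We set $R=0$ if $\nu=0$.

*Forced batches.* Call a batch *forced* if player 3 is active, player 3 plays $+1$ and $-1$ in the first two stages, and player 1 plays $-1$ throughout. Given any past, this has probability at least $(1-\lambda)(\epsilon/2)^{K+2}\ge e^{-C_3K}$, for a constant $C_3\ge1$.

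In a forced batch, $R\le-1/2$ and $w\ge\alpha_k/2$ for both actions. The positive part of $z(a)+1/2$ is therefore multiplied by at most $1-\alpha_k/2$.

Suppose both values $z(a)$ are at most some $d>0$, and the rates are at least $\underline\alpha$. After $\lceil4d/\underline\alpha\rceil$ forced batches,
$$z(a)+\tfrac12\le(d+\tfrac12)e^{-2d}<\tfrac12.$$
Then $\Delta_3<0$, and play is out of equilibrium. This run of forced batches has conditional probability at least
$$\exp\big(-C_3K(4d/\underline\alpha+1)\big).\tag{10}$$
The choice $d=V$ is always available. Applying it to the batches just before $\ell$ proves (3), with $C'=C_3\max\{4V+1,8\}$.

*A smaller value of $d$.* Suppose $A<\infty$, so that $\alpha_k\to0$. Fix $a$ and let $U=(z(a)-\kappa/2)_+$. Condition on the past, the coin, and player 3's actions in the batch. Then $w$ is known, and $R$ has mean at most $\kappa/2$ and variance at most $V^2$. By (9), the conditional second moment of the new $U$ is at most $(1-w)U^2+\alpha_k^2V^2$.

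Given the past alone, $\mathbb Ew\ge\omega\alpha_k$ with $\omega=(1-\lambda)\epsilon/4$. Hence, from any starting history, $m$ consecutive batches with indices in $[\ell/2,\ell]$ leave
$$\mathbb EU^2\le V^2e^{-\omega m\alpha_\ell}+\alpha_{\lfloor\ell/2\rfloor}V^2/\omega.$$
For $m=\lceil\log(32V^2/\kappa^2)/(\omega\alpha_\ell)\rceil$ and large $\ell$, this is at most $\kappa^2/16$. By Markov's inequality, both values $z(a)$ are then at most $\kappa$ with probability at least $1/2$.

*Infinitely many departures.* Let $A>C'\kappa K$. Take $d=\kappa$ if $A<\infty$, and $d=V$ if $A=\infty$. In either case, infinitely many $\ell$ satisfy $\alpha_\ell\log\ell\ge8C_3Kd$.

For such an $\ell$, define a *trial* to be a run of $\lceil4d/\alpha_\ell\rceil$ batches, preceded by the $m$ batches above when $A<\infty$. A trial has length $O(\log\ell)$, so $[\ell/2,\ell]$ contains at least a constant times $\ell/\log\ell$ disjoint trials. By (10), for large $\ell$ each trial ends out of equilibrium with conditional probability at least $\frac12e^{-C_3K}\ell^{-1/2}$, whatever the history before it.

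The probability that play is at equilibrium throughout $[\ell/2,\ell]$ thus tends to zero along these $\ell$. For every $n$, the event that $\pi_k\in\Pi^\epsilon_{\rm eq}$ for all $k\ge n$ therefore has probability zero. This proves the second claim of part (ii). ∎
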